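\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{ther}{Theorem}
\newtheorem{prop}[ther]{Proposition}
\newtheorem{lem}[ther]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\x}{\mathbf{x}}

\title{Embedded Ensembles:\\ Both Infinite Width Limits from One Forward Pass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An embedded ensemble is a family of neural networks that share their weights and differ only in per-neuron modulations. Velikanov et al.\ described its infinite width limit in two theorems, one on the outputs and one on the Neural Tangent Kernel (NTK). We give a shorter, self-contained proof. We differentiate the network along a Gaussian direction in parameter space and carry the derivative through the forward pass. One induction, with one application of the law of large numbers, then gives both limits. One of the six original assertions, pointwise positivity of the NTK between different models, is false as stated. We prove it exactly under the condition on the modulations that it needs in order to hold for all admissible activations, and we prove the other five assertions in full. The criterion separating the independent and collective regimes is unchanged.
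\end{abstract}

\section{Introduction}

Averaging several neural networks usually improves predictions, but every member has to be stored and trained. \emph{Embedded Ensembles} (EE), such as BatchEnsembles~\cite{wen} and MC dropout ensembles~\cite{gal}, reduce this cost by letting all members use the same weight matrices. It is then unclear whether the members can still behave as separate models.

Velikanov et al.~\cite{vel} studied this question for infinitely wide networks. Their main result, Theorems~1 and~2 of~\cite{vel}, says that at initialization the outputs become Gaussian, the NTK becomes deterministic, and the models decouple when the post-activation modulations of the last hidden layer have mean zero. For a natural class of activations, they stay coupled otherwise.

Their proof has two inductions over layers. The first uses the central limit theorem. The second relies on the first, splits the NTK into four terms, one of them a double sum over neurons, and finds the limit of each term separately. Our purpose is to show that the NTK needs no induction of its own.

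\paragraph{Our contribution.}
\begin{itemize}
\item We obtain both limits from a single recursion for conditional covariance matrices. The finite-width NTK is never expanded and no central limit theorem is used. The argument covers discontinuous derivatives, as for ReLU. For Lipschitz activations it also allows the widths to grow in any manner.
\item We read all statements on independence from one pair of identities, obtained by averaging over the modulations first.
\item We correct Theorem~2(3) of~\cite{vel}. Its pointwise inequality can fail when the pre-activation modulations take both signs, even for the standard sigmoid. We prove it for modulations of one sign, and for arbitrary modulations if the activation is ReLU or the inputs have equal norms. The last case already gives the conclusion that~\cite{vel} draws from the inequality: the off-diagonal NTK is not identically zero.
\end{itemize}

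\section{Related Work}

The proof in~\cite{vel} adapts the sequential arguments of Lee et al.~\cite{lee} and Jacot et al.~\cite{jacot}. We know of no other proof for embedded ensembles. The diversity of BatchEnsemble members at finite width is examined in~\cite{zam}. For simultaneously growing widths, convergence of the NTK was proved for ReLU networks in~\cite{arora} and for general architectures with tensor programs in~\cite{yang}; see~\cite{qtp} for a recent quantitative version. These works analyze the backward pass and must control the dependence between a weight matrix and its transpose. That issue does not arise here.

Our ingredients have separate histories. Layerwise convergence of conditional covariances is used for Gaussian process (GP) limits in~\cite{lee,novak}. Coupling finite and infinite networks by a common Gaussian noise is used in~\cite{bt,agazzi}. Lemma~\ref{lem:mix} is an elementary fact about normal mixtures; compare the necessary and sufficient conditions for Gaussian projections in~\cite{dz}. In Theorem~\ref{th:1}(3) we keep the idea of~\cite{vel} that a Gaussian pair must give mass to a certain quadrant.

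The closest work in method is that of He et al.~\cite{he}. They note that the derivative of a network in a Gaussian direction is conditionally Gaussian, with the corresponding empirical NTK as covariance. Taking convergence of the NTK as known, they use this derivative to sample a GP. We go in the opposite direction: we find the limit law of the derivative directly and deduce convergence of the NTK from it.

\section{Embedded Ensembles}\label{sec:ee}

The ensemble has $M$ models and $L$ hidden layers of widths $N_1,\dots,N_L$. On an input $\x\in\mathbb R^{N_0}$, model $\alpha$ starts from $h^0_\alpha=\x$ and computes
\begin{equation}\label{eq:net}
z^l_{\alpha j}=\frac1{\sqrt{N_{l-1}}}\sum_{i=1}^{N_{l-1}}W^l_{ij}h^{l-1}_{\alpha i}+\sigma_l b^l_j,
\qquad
h^l_{\alpha j}=u^l_{\alpha j}\,\phi(v^l_{\alpha j}z^l_{\alpha j}),
\qquad
f_\alpha(\x)=z^{L+1}_{\alpha 1}.
\end{equation}
All parameters are initialized independently. The common parameters $\mathbf w=(W,b)$ are standard Gaussian. The \emph{modulations} $u^l_{\alpha j}$ and $v^l_{\alpha j}$ are copies of variables $u^l$ and $v^l$ that have finite variance and are not a.s.\ zero. Put $U^l_1=\E[u^l]$ and $U^l_2=\E[(u^l)^2]$. Each family of modulations may be trainable or frozen, and an absent modulation is a frozen constant $1$. This includes BatchEnsembles and MC dropout ensembles (frozen $u$, absent $v$).

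The proofs in~\cite{vel} take all $\sigma_l=0$. We allow any $\sigma_1,\dots,\sigma_L\ge0$ and keep $\sigma_{L+1}=0$, since a shared output bias would correlate all models.

\paragraph{The ensemble NTK.} Let $\widetilde{\mathbf u}_\alpha$ be the trainable modulations of model $\alpha$. Let $c>0$ be the factor applied to the gradients of common parameters, denoted $\gamma(M)/M$ in~\cite{vel}. Gradient flow is governed by the kernel
\begin{equation}\label{eq:ntk}
\widehat\Theta_{\alpha\beta}(\x,\x')=
c\,\frac{\partial f_\alpha(\x)}{\partial\mathbf w}\cdot\frac{\partial f_\beta(\x')}{\partial\mathbf w}
+\delta_{\alpha\beta}\,\frac{\partial f_\alpha(\x)}{\partial\widetilde{\mathbf u}_\alpha}\cdot\frac{\partial f_\alpha(\x')}{\partial\widetilde{\mathbf u}_\alpha}.
\end{equation}
As usual, gradients are computed by the chain rule, with $\phi'=0$ where $\phi$ has no derivative.

\paragraph{Standing assumptions.} We make explicit two assumptions that are tacit in~\cite{vel}. First, $\phi$ is a Borel function that is not a.e.\ zero. (For $\phi\equiv0$ both kernels vanish.) Second, the limiting kernels are finite. Precisely, for an input $\x$ put
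\[
q_1=\|\x\|^2/N_0+\sigma_1^2,\qquad q_{l+1}=U^l_2\,\E[\phi(v^lz)^2]+\sigma_{l+1}^2,
\]
where $z\sim\N(0,q_l)$ is independent of $v^l$. We require $\phi(v^lz)$ to be square integrable for $l\le L$. For statements about the NTK we require the same of $v^l\phi'(v^lz)$ and, if $v^l$ is trainable, of $z\phi'(v^lz)$. All this is automatic for Lipschitz $\phi$. It cannot be dropped: for $L=1$ and $\x\neq0$, a failure makes the output or the NTK diverge.

The first assumption implies that
\begin{equation}\label{eq:q}
q_l>0\quad\Longrightarrow\quad q_{l+1}>0.
\end{equation}

\section{Theoretical Analysis}

\subsection{Outputs and NTK at initialization}

In the \emph{sequential limit}, a quantity $e(N_1,\dots,N_L)$ tends to zero if
\[
\limsup_{N_L\to\infty}\cdots\limsup_{N_1\to\infty}|e|=0.
\]
Convergence in probability and in law are understood accordingly, on finite sets of inputs. As in~\cite{vel}, $\mathcal S$ is the class of activations that are non-negative, non-decreasing and locally Lipschitz. We keep the numbering and the names of the assertions in~\cite{vel}.

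\begin{ther}[\textbf{Outputs}]\label{th:1}\hfill
\begin{enumerate}
\item \textbf{(Gaussianity)} In the sequential limit, the outputs $f_\alpha(\x)$ converge jointly in law to a centered GP. Denote its covariance by $\Sigma_{\alpha\beta}(\x,\x')$.
\item \textbf{(Independence)} If $U^L_1=0$ and $\alpha\ne\beta$, then $\Sigma_{\alpha\beta}\equiv0$.
\item \textbf{(Breakdown of independence)} Suppose $\phi\in\mathcal S$, $U^L_1\ne0$, $\alpha\ne\beta$ and $\x,\x'\ne0$. If $L=1$, suppose also that $\x'$ is not a negative multiple of $\x$. Then $\Sigma_{\alpha\beta}(\x,\x')>0$.
\end{enumerate}
\end{ther}

\begin{ther}[\textbf{NTK}]\label{th:2}\hfill
\begin{enumerate}
\item \textbf{(Determinacy)} In the sequential limit, $\widehat\Theta$ converges in probability to a non-random kernel $\Theta$.
\item \textbf{(Dynamic independence)} If $U^L_1=0$ and $\alpha\ne\beta$, then $\Theta_{\alpha\beta}\equiv0$.
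\item \textbf{(Breakdown of dynamic independence)} Suppose $\phi\in\mathcal S$, $U^L_1\ne0$ and $\alpha\ne\beta$. Then $\Theta_{\alpha\beta}\not\equiv0$. Moreover, $\Theta_{\alpha\beta}(\x,\x')>0$ whenever $\x^T\x'>0$ and at least one of the following holds:
\begin{enumerate}
\item each $v^l$ is a.s.\ non-negative or a.s.\ non-positive, as in every MC dropout ensemble;
\item $\|\x\|=\|\x'\|$;
\item $\phi$ is ReLU.
\end{enumerate}
\end{enumerate}
\end{ther}

For Lipschitz $\phi$, both limits also hold as $\min_{1\le l\le L}N_l\to\infty$.

The proofs are in Sections~\ref{sec:mix} and~\ref{sec:proofs}. Their central object is the derivative $\dot f$ of the output in a suitably scaled Gaussian direction. It is a Gaussian mixture in two ways. Given the last hidden layer and its derivative, its covariance is a plain average over neurons. This average concentrates, so $\dot f$ has a Gaussian limit. Given the parameters instead, its covariance is $\widehat\Theta$. But a mixture of centered Gaussians has a Gaussian limit only if its covariance concentrates. Hence $\widehat\Theta$ concentrates too.

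\subsection{The two regimes and the sign of the NTK}

For $\phi\in\mathcal S$, the theorems recover the dichotomy of~\cite{vel}. Both kernels are diagonal in the model index (the \emph{independent} regime) if $U^L_1=0$, and neither is diagonal (the \emph{collective} regime) if $U^L_1\ne0$.

In~\cite{vel}, the inequality in Theorem~\ref{th:2}(3) is asserted without conditions (a)--(c). The proof of the NTK recursion there (Proposition~4, step (3) for the first term) replaces
\[
\E\big[v_\alpha v_\beta\,\phi'(v_\alpha z)\phi'(v_\beta z')\big]
\qquad\text{by}\qquad
\E[v_\alpha v_\beta]\;\E\big[\phi'(v_\alpha z)\phi'(v_\beta z')\big].
\]
The two factors are dependent, and the left side can be negative although the right side cannot. The next proposition, proved in Section~\ref{sec:counter}, shows that the assertion itself fails. It also shows that, already for $L=1$, (a) is the weakest condition on the law of $v^1$ under which the assertion holds for all $\phi\in\mathcal S$.

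\begin{prop}\label{prop:counter}
Let $L=N_0=1$, $\sigma_1=0$, $U^1_1\ne0$ and $\alpha\ne\beta$. There are inputs $x,x'>0$ with $\Theta_{\alpha\beta}(x,x')<0$ in each of the following cases:
\begin{enumerate}
\item $\phi(t)=1/(1+e^{-t})$, and $v^1$ equals $5$ or $-1$ with probabilities $1/3$ and $2/3$;
\item $v^1$ has any finite-variance law that takes both signs, and $\phi$ is a suitable bounded Lipschitz function in $\mathcal S$.
\end{enumerate}
\end{prop}

\section{Conclusion}

The Gaussian limit of an embedded ensemble and the determinacy of its NTK follow from the same law of large numbers, applied to the network together with one random directional derivative. The mean $U^L_1$ decides the regime, as found in~\cite{vel}, but in the collective regime the NTK between models need not be positive on positively correlated inputs. Like the two original theorems, our results concern initialization. We do not address constancy of the NTK during training, for which~\cite{vel} gives a separate heuristic argument.

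\appendix

\section{Background on Gaussian mixtures}\label{sec:mix}

\begin{lem}\label{lem:mix}
Let $H$ be a random positive semidefinite matrix of fixed size, whose law depends on the widths, and let $Y\sim\N(0,H)$ given $H$. Let $\bar H$ be a non-random positive semidefinite matrix. Then $Y\to\N(0,\bar H)$ in law if and only if $H\to\bar H$ in probability.
\end{lem}

\begin{proof}
The vector $Y$ has the law of $H^{1/2}g$, with $g$ standard Gaussian and independent of $H$. Continuity of the matrix square root gives the ``if'' part.

Conversely, fix a vector $t$ and put $R=e^{-t^THt/2}$, $r=e^{-t^T\bar Ht/2}$. The characteristic function of $Y$ equals $\E R$ at $t$ and $\E R^2$ at $\sqrt2\,t$. So $\E R\to r$ and $\E R^2\to r^2$, whence $\E(R-r)^2\to0$. Thus $t^THt\to t^T\bar Ht$ in probability for every $t$, and polarization gives $H\to\bar H$.
\end{proof}

\section{The forward pass with a random tangent}\label{sec:proofs}

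\subsection{Setup}

Fix a finite set $A$ of pairs (model, input), and write its elements as $a=(\alpha,\x)$ and $a'=(\beta,\x')$. We regard $z^l_j$, $h^l_j$ and $f$ as vectors in $\mathbb R^A$.

Give every parameter $\theta$ a centered Gaussian \emph{tangent} $\dot\theta$, independent of everything else. Its variance is $c$ for common parameters, $1$ for trainable modulations and $0$ for frozen ones. A dot over any other quantity denotes its derivative in this direction; for example, $\dot f=\sum_\theta\dot\theta\,\partial f/\partial\theta$. By~\eqref{eq:ntk},
\begin{equation}\label{eq:key}
\dot f\sim\N(0,\widehat\Theta)\quad\text{given the parameters.}
\end{equation}
Differentiating~\eqref{eq:net} gives $\dot h^0=0$ and
\begin{equation}\label{eq:lin}
\dot z^{l+1}_j=\frac1{\sqrt{N_l}}\sum_{i=1}^{N_l}\big(W^{l+1}_{ij}\dot h^l_i+\dot W^{l+1}_{ij}h^l_i\big)+\sigma_{l+1}\dot b^{l+1}_j\mathbf 1,
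\end{equation}
where $\mathbf 1$ is the all-ones vector. Within one neuron, omitting the indices $l$ and $j$,
\begin{equation}\label{eq:neuron}
h_a=u_\alpha\phi(v_\alpha z_a),\qquad
\dot h_a=\dot u_\alpha\phi(v_\alpha z_a)+u_\alpha\phi'(v_\alpha z_a)\,(\dot v_\alpha z_a+v_\alpha\dot z_a).
\end{equation}

\subsection{One layer-wise recursion for both kernels}

Condition on the parameters and tangents of layers $1,\dots,l$. By~\eqref{eq:net} and~\eqref{eq:lin}, the pairs $(z^{l+1}_j,\dot z^{l+1}_j)$ are then i.i.d.\ in $j$ and exactly Gaussian, with mean zero and covariance
\begin{equation}\label{eq:K}
K^{l+1}=\frac1{N_l}\sum_{i=1}^{N_l}Q_l(h^l_i,\dot h^l_i),\qquad
Q_l(h,\dot h)=\begin{pmatrix}S&h\dot h^T\\ \dot hh^T&cS+\dot h\dot h^T\end{pmatrix},\qquad
S=hh^T+\sigma_{l+1}^2\mathbf 1\mathbf 1^T.
\end{equation}

Define non-random block diagonal matrices $\bar K^l=\operatorname{diag}(\Sigma^l,\Theta^l)$ by $\Sigma^1_{aa'}=\x^T\x'/N_0+\sigma_1^2$, $\Theta^1=c\Sigma^1$ and
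\begin{equation}\label{eq:rec}
\Sigma^{l+1}_{aa'}=\E[h_ah_{a'}]+\sigma_{l+1}^2,\qquad
\Theta^{l+1}_{aa'}=c\,\Sigma^{l+1}_{aa'}+\E[\dot h_a\dot h_{a'}].
\end{equation}
Here $(h,\dot h)$ is given by~\eqref{eq:neuron}, with $(z,\dot z)\sim\N(0,\bar K^l)$ and an independent draw of layer-$l$ modulations and their tangents. Note that $\Sigma^l_{aa}=q_l$ and that $\dot z$ is independent of $z$. So the standing assumptions make these expectations finite.

\begin{prop}\label{prop:K}
For $l=1,\dots,L+1$, we have $K^l\to\bar K^l$ in probability in the sequential limit. For Lipschitz $\phi$, the same holds when the widths tend to infinity in any manner.
\end{prop}

\subsection{Proof of Proposition~\ref{prop:K}}

\begin{proof}
We have $K^1=\bar K^1$. Assume the claim for some $l\le L$. For a covariance matrix $K$, let $F(K)$ be the matrix $Q_l(h,\dot h)$ computed from~\eqref{eq:neuron} with $(z,\dot z)=K^{1/2}g$. The standard Gaussian vector $g$, the modulations and their tangents are drawn once and used for all $K$. Let $F_1,F_2,\dots$ be i.i.d.\ copies of this random function, independent of $K^l$. By~\eqref{eq:K}, $K^{l+1}$ has the law of
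\begin{equation}\label{eq:split}
\frac1{N_l}\sum_{i=1}^{N_l}F_i(K^l)=
\frac1{N_l}\sum_{i=1}^{N_l}F_i(\bar K^l)+\frac1{N_l}\sum_{i=1}^{N_l}\big(F_i(K^l)-F_i(\bar K^l)\big).
\end{equation}

The first average on the right involves no width except $N_l$, and it tends to $\E F(\bar K^l)$ by the law of large numbers. This mean is $\bar K^{l+1}$. Indeed, its diagonal blocks are~\eqref{eq:rec}, and $\E[h\dot h^T]=0$ because $\dot h$ is linear in $(\dot z,\dot u,\dot v)$, which is centered and independent of $(z,u,v)$.

In the second average, the number of terms stays fixed while the earlier widths grow and $K^l\to\bar K^l$. So it suffices to show that
\begin{equation}\label{eq:cont}
F(K)\to F(\bar K^l)\ \text{ in probability as $K\to\bar K^l$ through possible values of $K^l$.}
\end{equation}
If $\phi$ and $\phi'$ are continuous, this is immediate and the induction is complete.

\emph{Discontinuous $\phi$ or $\phi'$.} Write $(\bar z,\dot{\bar z})=(\bar K^l)^{1/2}g$. After conditioning on $v_\alpha$, we only need $\eta(z_a)\to\eta(\bar z_a)$ in probability for a Borel function $\eta$. If $q_l>0$, the densities of $z_a$ and $\bar z_a$ are bounded by a constant $C$ for $K$ near $\bar K^l$. By Lusin's theorem, $\eta$ agrees with a continuous function outside a set of Lebesgue measure at most $\varepsilon$. The probability that $z_a$ or $\bar z_a$ lies in this set is at most $2C\varepsilon$, and $\varepsilon$ is arbitrary. If $q_l=0$, then $q_1=\dots=q_l=0$ by~\eqref{eq:q}. Hence $\x=0$, $\sigma_1=\dots=\sigma_l=0$, and either $l=1$ or $\phi(0)=0$. Then $K^l_{aa}=0$ at all widths, so $z_a=\bar z_a=0$.

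\emph{Arbitrary growth of the widths.} If $\phi$ is Lipschitz and $K$ is near $\bar K^l$, then $\|F(K)\|$ is at most a constant times the integrable variable
\[
(1+\|g\|^2)\sum_\alpha(1+u_\alpha^2+\dot u_\alpha^2)(1+v_\alpha^2+\dot v_\alpha^2).
\]
So~\eqref{eq:cont} improves to $\omega(K):=\E\|F(K)-F(\bar K^l)\|\to0$. By Markov's inequality given $K^l$, the second average in~\eqref{eq:split} has norm above $\varepsilon$ with probability at most $\E\min\{1,\omega(K^l)/\varepsilon\}$. This tends to zero and does not depend on $N_l$.
\end{proof}

Deleting all dotted variables from this proof gives convergence of the upper left block of $K^l$ with no assumption on $\phi'$.

\subsection{Proofs of Theorems~\ref{th:1} and~\ref{th:2}}

\begin{proof}
Put $\Sigma=\Sigma^{L+1}$ and $\Theta=\Theta^{L+1}$.

\medskip\noindent
1. \emph{(Gaussianity and determinacy)} By Proposition~\ref{prop:K} and Lemma~\ref{lem:mix}, applied to the two diagonal blocks of $K^{L+1}$, we have $f\to\N(0,\Sigma)$ and $\dot f\to\N(0,\Theta)$ in law. The other direction of Lemma~\ref{lem:mix}, applied to~\eqref{eq:key}, now gives $\widehat\Theta\to\Theta$ in probability.

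\medskip\noindent
2. \emph{(Independence and dynamic independence)} From now on let $\alpha\ne\beta$, and put
\[
\psi_l(y)=\E[\phi(v^ly)],\qquad \chi_l(y)=\E[v^l\phi'(v^ly)].
\]
Condition on $(z,\dot z)$ in~\eqref{eq:rec}. The pairs $(h_a,\dot h_a)$ and $(h_{a'},\dot h_{a'})$ use different modulations and so become independent. By~\eqref{eq:neuron}, the conditional mean of $(h_a,\dot h_a)$ is $U^l_1\,(\psi_l(z_a),\,\chi_l(z_a)\dot z_a)$. Since $\dot z$ is independent of $z$, we obtain
\begin{align}
\Sigma^{l+1}_{aa'}&=(U^l_1)^2\,\E[\psi_l(z_a)\psi_l(z_{a'})]+\sigma_{l+1}^2,\label{eq:S}\\
\Theta^{l+1}_{aa'}&=c\,\Sigma^{l+1}_{aa'}+(U^l_1)^2D_l\,\Theta^l_{aa'},\qquad D_l=\E[\chi_l(z_a)\chi_l(z_{a'})],\label{eq:T}
\end{align}
where $z\sim\N(0,\Sigma^l)$. For $l=L$ and $U^L_1=0$, both right sides vanish.

\medskip\noindent
3. \emph{(Breakdown of independence)} All $\psi_l$ are non-negative, so $\Sigma^l_{aa'}\ge0$ for $l\ge2$ by~\eqref{eq:S}. Consider the centered Gaussian pair $(z_a,z_{a'})$ in layer $L$. Its variances are positive by~\eqref{eq:q}. Its correlation is not $-1$: for $L>1$ it is non-negative, and for $L=1$ the value $-1$ would make $\x'$ a negative multiple of $\x$. Its support is therefore the plane or a line of positive slope. So it gives positive mass to both $(r,\infty)^2$ and $(-\infty,-r)^2$ for every $r$.

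Now $\phi$ is positive at all large arguments and $v^L$ is not a.s.\ zero. Hence $\psi_L>0$ on $(r,\infty)$ or on $(-\infty,-r)$ for some $r$. By~\eqref{eq:S}, $\Sigma_{aa'}>0$.

\medskip\noindent
4. \emph{(Breakdown of dynamic independence)} Let $\x^T\x'>0$. Then $\Sigma^l_{aa'}\ge0$ for all $l$, and $\Sigma_{aa'}>0$ by step~3. If all $D_l\ge0$, then~\eqref{eq:T} preserves the inequality $\Theta^l_{aa'}\ge c\Sigma^l_{aa'}$, which holds at $l=1$. So $\Theta_{aa'}>0$, and it remains to check that $D_l\ge0$.

(a) Since $\phi'\ge0$, the function $\chi_l$ does not change sign.

(b) The variables $z_a,z_{a'}$ have equal variances and non-negative covariance. So we can write them as $g_0+g_1$ and $g_0+g_2$, with independent centered Gaussians of which $g_1$ and $g_2$ have the same law. Then $D_l=\E\big[(\E[\chi_l(g_0+g_1)\mid g_0])^2\big]\ge0$.

(c) The value $\chi_l(y)$ depends only on the sign of $y$. We may therefore rescale $z_a$ and $z_{a'}$ to unit variance and argue as in (b).

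Finally, (b) with $\x=\x'\ne0$ shows that $\Theta_{\alpha\beta}\not\equiv0$.
\end{proof}

\section{Counterexamples to pointwise positivity}\label{sec:counter}

This section is not used in the proofs above.

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Write $v=v^1$ and $\chi=\chi_1$. If $\phi\in\mathcal S$ is bounded and Lipschitz, then $\chi$ is bounded and $\int|\chi|\le\int\phi'<\infty$. Take $x=s$ and $x'=\lambda s$ with $s,\lambda>0$. Then $z_a\sim\N(0,s^2)$ and $z_{a'}=\lambda z_a$, so~\eqref{eq:T} becomes
\[
\Theta_{\alpha\beta}(s,\lambda s)=c\,\Sigma_{\alpha\beta}(s,\lambda s)+\frac{c\,(U^1_1)^2\lambda s}{\sqrt{2\pi}}\int_{\mathbb R}\chi(y)\chi(\lambda y)\,e^{-y^2/(2s^2)}\,dy.
\]
The first term is bounded in $s$. Hence $\Theta_{\alpha\beta}(s,\lambda s)\to-\infty$ as $s\to\infty$, provided that
\[
I(\lambda):=\int_{\mathbb R}\chi(y)\chi(\lambda y)\,dy<0 .
\]

1. Here $\chi$ is continuous, $\chi(0)=\E[v]/4=1/4$, and $\int\chi=\E[\operatorname{sign}v]=-1/3$. By dominated convergence,
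\[
\lambda I(\lambda)=\int\chi(y/\lambda)\chi(y)\,dy\longrightarrow-\frac1{12}\qquad(\lambda\to\infty).
\]

2. For $R>0$, take $\phi(t)=\int_{-\infty}^t\big(1_{(1,2)}(r)+1_{(1,2)}(-r/R)\big)\,dr$. Then $\chi(y)=k(y)+k(-y/R)$, where $k(y)=\E[v\,1_{(1,2)}(vy)]$. The function $k$ is bounded and integrable, tends to $0$ as $y\to0$, and satisfies $yk(y)\ge0$. Choose points $p>0$ and $-p/\rho<0$ in the support of $v$. As $R\to\infty$,
\[
I(\rho R)=\int\big(k(y)+k(-y/R)\big)\big(k(\rho Ry)+k(-\rho y)\big)\,dy\longrightarrow\int k(y)\,k(-\rho y)\,dy,
\]
because $k(\rho Ry)\to0$ in $L^1$ and $k(-y/R)\to0$ pointwise and boundedly. The last integrand is nowhere positive, and it is negative for $1<py<2$. So $I(\rho R)<0$ for large $R$.
\end{proof}

\end{document}
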